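# Market Making without an Oracle against an Adversarial Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

An automated market maker with no price oracle must learn the price from its own order flow, and that flow can be manipulated. Nadkarni, Kulkarni and Viswanath proposed a robust Kalman filter for this task and reported from simulations that it tolerates an adversarial minority. We study how much manipulation *any* market maker can withstand in their Gaussian model.

The hidden price is a random walk with volatility $\sigma$ and an unknown starting point. Honest traders see it with noise $\eta$. Each round is independently controlled, with probability $\alpha$, by an adversary who knows the current price. The market maker knows $\alpha,\sigma,\eta$, offers at most one unit per side per round, and is judged by its long-run expected profit against the hidden price.

We prove that strictly positive profit and volume can be guaranteed for every $\alpha<1$ and all $\sigma,\eta>0$. When $\sigma\ll\eta\sqrt{1-\alpha}$, a simple quoting rule asymptotically matches a market maker with a perfect oracle. In volatile markets, however, every fixed $\alpha\in(0,1)$ causes a collapse. As $\sigma/\eta\to\infty$, the best guaranteed profit and the best break-even volume are both $\exp(-\exp(\Theta(\sigma/\eta)))$. Without adversaries they are at least $\exp(-O(\sigma^2/\eta^2))$. Our two bounds on the inner exponent are explicit and differ by a factor below $1.22$ for $\alpha\le 1/2$.

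## 1 Introduction

Liquidity providers lose money when their quotes lag behind the price of an asset. In Decentralized Finance this loss is known as loss-versus-rebalancing [16]. A price oracle can reduce it, but the pool must then trust the oracle.

**Market makers without oracles.** Nadkarni, Kulkarni and Viswanath [19] remove the oracle by treating each trade as a noisy observation of a hidden price. Following Glosten and Milgrom [9], they adapt the demand curve so that losses to well-informed traders are offset by gains from poorly informed ones. In their Gaussian model, a Kalman filter drives the curve.

**Adversarial traders.** A market maker that learns from trades can be misled by them. The authors of [19] therefore propose an outlier-robust filter for populations that are less than half adversarial, and test it against traders who place large buy orders. This leaves open what can be guaranteed against every attack, and whether one half is the true limit.

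**Estimation and profit.** One half is the limit for *estimating* the price, since an adversarial majority can simulate a second market. Avoiding losses is a different problem. A false report is also a trade, so the market maker can charge for it. On the other hand, an accurate estimate does not protect a distant order, whose profit depends on the far tail of the estimation error. We show that the first effect removes the barrier at one half, and that the second makes even a small minority very costly in volatile markets.

### 1.1 Our contributions

We work with known parameters, an unknown initial price, randomly timed adversarial rounds and bounded order sizes (Section 3). All guarantees concern long-run expectations.

**Matching an oracle in calm markets.** (Section 4) As $\sigma/(\eta\sqrt{1-\alpha})\to0$, a rule with two state variables attains the profit that a perfect oracle could guarantee. With a different tuning, it attains the oracle's volume. If this ratio tends to infinity, no market maker retains a constant fraction of either (Theorem 1).

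**No breakdown point.** (Section 5) For every $\alpha<1$ and every volatility, we construct a market maker with strictly positive guaranteed profit and volume (Theorem 2).

**A doubly exponential collapse.** (Section 6) For fixed $\alpha\in(0,1)$ and large $\sigma/\eta$, we construct one attack that limits all market makers, including those that know the attack (Theorem 3). Together with Theorem 2, this determines the order of the optimal profit and liquidity on the doubly logarithmic scale (Corollary 4).

## 2 Related work

**Automated market makers:** We use the demand curves of [15] and the trader model of [19], which builds on [5, 9, 18]. The closest result to ours is the empirical robustness claim of [19]. Müller, Moumeni and Messaoudi [17] compute the cost of distorting oracles built from constant product pools. They take the curves as given, whereas we optimize over all adaptive curves.

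**Optimal market making:** Glosten showed that adverse selection can close a competitive market [7], and analyzed order books one order at a time [8]. We use the same decomposition. Regret bounds for market making, such as [2], assume that the market price is revealed after each round. Work on corruption-robust pricing [12, 13] and bilateral trade [14] bounds regret in terms of the total corruption around a fixed valuation model. Here the value keeps moving, is never revealed, and a constant fraction of rounds is corrupted.

**Robust filtering:** Chen, Koehler, Moitra and Yau [4] give guarantees for Kalman filtering when randomly chosen observations are corrupted at any rate below one half. We use their random timing, with an adversary who cannot see the future. We know of no earlier bounds on optimal market making profit in this setting.

**Techniques:** Algorithm 1 resembles Buterin's proposal that a trade should move only the quote it hits [1]. Its quadratic accounting is in the spirit of [3]. Algorithm 2 uses a Robbins–Monro quantile tracker [20] and an exponential schedule; such schedules also arise in robust mechanism design [6]. The attack uses the fixed-share predictor [10]. The logarithm in Lemmas 5 and 11 is the familiar extremal function for bounded mean oscillation [11, 21]. We prove the facts we need directly.

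## 3 Preliminaries and model

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. We write $V_t$ and $s_t$ for the prices called $p^t_{ext}$ and $p^t_{trad}$ in [19].

**External price process:** The hidden price follows $V_t=V_{t-1}+\sigma Z_t$, with independent standard normal $Z_t$. The law of $V_0$ is *admissible* if $E e^{|V_0|/\sigma}<\infty$.

**Market maker:** Before round $t$, the market maker publishes a demand curve. We describe it by a measure $\mu_t^+$ of asks, at or above an operating point, and a measure $\mu_t^-$ of bids, at or below it. Each has mass at most one, and posted prices are integrable. The curve may depend on $\alpha,\sigma,\eta$, all earlier reports and private randomness. As in [19], cumulative inventory is unconstrained.

**Trader behavior:** Each round is honest with probability $1-\alpha$ and adversarial otherwise. An honest trader reports $s_t=V_t+\eta\xi_t$, with $\xi_t$ standard normal. Round types, noises, price increments and $V_0$ are mutually independent. In an adversarial round, the adversary chooses any $s_t$ or passes. It knows the entire past, the current curve and $V_t$, but not the future. It need not be rational.

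**Trade actions:** The report $s_t$ fills all asks with $p<s_t$ and all bids with $p\ge s_t$. The volume $q_t\le1$ is the mass filled, and the profit is

$$\Pi_t=\int_{p<s_t}(p-V_t)\,d\mu_t^+ +\int_{p\ge s_t}(V_t-p)\,d\mu_t^-. \tag{1}$$

**Objective:** A market maker *guarantees profit $\pi$ and volume $v$* if, for every admissible initial law,

$$\liminf_{T\to\infty}\ \inf_{\text{adversary}}\frac1T\sum_{t\le T}E\,\Pi_t\ge\eta\pi,\qquad \liminf_{T\to\infty}\ \inf_{\text{adversary}}\frac1T\sum_{t\le T}E\,q_t\ge v.$$

Let $R$ be the supremum of guaranteed profits. Let $L$, the *break-even liquidity*, be the supremum of volumes that can be guaranteed together with profit $0$. By scaling, both depend only on $\alpha$ and $\sigma/\eta$. Throughout,

$$r=\sigma/\eta,\qquad \ell=\ln(1/\alpha).$$

**Interpreting the objective:** Breaking even on average is weaker than the trade-by-trade zero-profit condition of [19]. Our upper bounds therefore cover that condition too. Our algorithms are only claimed to meet the average condition.

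We will often use the following case of Stein's identity [23]. If $V$ is independent of $\xi$ and $s=V+\eta\xi$ has density $h$, then a unit ask at $p$ earns

$$E[(p-V)1\{s>p\}]=\eta^2h(p)-E(s-p)_+. \tag{2}$$

To see this, write $p-V=\eta\xi-(s-p)$ and use $E[\xi1\{\xi>z\}]=\phi(z)$.

## 4 Optimal solutions for calm markets

> **Algorithm 1: A decaying spread.** Parameters $J,\rho>0$.
> 1. Start with ask and bid $a=b=0$.
> 2. In each round, offer one unit at $a$ and bid for one unit at $b$.
> 3. If the ask is filled, set $a\gets a+J$. If the bid is filled, set $b\gets b-J$.
> 4. Keep the midpoint fixed and divide the spread $a-b$ by $1+\rho$.

**Theorem 1.** *Let $\alpha\in[0,1)$, $z>0$ and $\tau=(1-\alpha)\bar\Phi(z)$. Put $\kappa=r/\sqrt{1-\alpha}$ and $\pi^*=2\max_{x>0}x\bar\Phi(x)\approx0.34$.*

*(a) If $r\le z\sqrt\tau$, then Algorithm 1 with $J=\sigma/\sqrt\tau$ and $\rho=J\tau/(\eta z)$ guarantees profit $2\tau z-2r\sqrt\tau\ge0$ and volume $2\tau$.*

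*(b) Even a market maker that sees $V_t$ before quoting cannot guarantee profit above $(1-\alpha)\pi^*$ or volume above $1-\alpha$.*

*(c) Without an oracle, $\max\{R,L\}\le3(1-\alpha)/\kappa$.*

*In particular, $R/(1-\alpha)\to\pi^*$ and $L/(1-\alpha)\to1$ as $\kappa\to0$, uniformly in $\alpha$.*

For example, $z=1.2$ gives a profitable market maker against a 90% adversarial population whenever $\sigma\le\eta/8$.

**Why a majority does no harm:** The adversary can push a quote only by trading at it. Extra trades widen the spread, and a wider spread raises the profit bound. The proof of (a) uses only that the price is a martingale whose increments have variance at most $\sigma^2$. It thus also covers non-Gaussian and non-stationary prices.

## 5 Adversarial robustness in every market

For $\alpha\in(0,1)$, let $w_\alpha>1$ be the unique solution of

$$(1-\alpha)\,e^{w^2/2}(w^2-1)=\alpha.$$

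**Theorem 2.** *For every $\alpha\in(0,1)$ and $r>0$, Algorithm 2 guarantees strictly positive profit and volume. For fixed $\alpha$ and $r\to\infty$,*

$$\min\{R,L\}\ \ge\ \exp\Big(-\exp\Big((w_\alpha+o(1))\frac{r}{\sqrt{2\ell}}\Big)\Big).$$

We state the algorithm in units with $\sigma=1$. Its parameters are set in Appendix B.

> **Algorithm 2: Accelerating probes.**
> 1. Start a *scout* ask at $a_1=0$.
> 2. In round $t$, post the scout at $a_t$ with size $J\delta/W$, together with the orders of all live probes. Divide all sizes by $(2W+1)N+1$.
> 3. After the round, launch a probe with base $b_0=a_t+D+j$ for each integer $|j|\le W$.
> 4. Set $a_{t+1}=a_t-1+J\cdot1\{\text{scout filled}\}$.
>
> *A probe with base $b_0$* uses the levels $b_i=b_0+c_1+\dots+c_i$.
> - At step $i<N$, it posts an ask of size $m_i$ at $b_i$. If this ask is filled, the probe ends.
> - At step $N$, it posts asks with density $\theta e^{\theta(p-b_N-h_0)}$ on $[b_N-H,\,b_N+h_0]$, and ends.

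**An apparent breakdown point:** The following discussion is informal. By (2), an ask needs the density of honest reports to fall faster than $e^{-p/\eta}$. The adversary can thicken the tail by concealing a price rise during a run of adversarial rounds. A run of $k$ rounds at speed $v$ has weight about $\alpha^ke^{-kv^2/2}$. Optimizing over $v$ gives a tail $e^{-\sqrt{2\ell}\,x}$. This suggests that trade must stop once $r>\sqrt{2\ell}$.

**A resolution:** After the price has climbed at speed $c$ for a long time, a concealed *additional* rise is less likely. The tail rate becomes about $c+\sqrt{2\ell}$. A probe uses this repeatedly by raising its ask at an increasing speed. It must accelerate slowly enough that a concealed path gains nothing by cutting the corner. This holds if the speed has variance at most $2\ell$ on every time interval.

A logarithmic speed profile meets this condition and reaches speed $\theta$ in about $N=e^{\theta/\sqrt{2\ell}}$ rounds. The price follows it with probability $e^{-O(N)}$, and the final orders then earn a profit. The intermediate asks make it costly for the adversary to interrupt a promising probe.

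**Quoting both sides:** Algorithm 2 posts only asks, and its mirror image posts only bids. The two can run together. If their orders cross, relabel the lowest-priced orders as bids and the rest as asks, keeping the mass of each side fixed. For every report, this preserves the net quantity sold and does not reduce the cash received. The profit guarantee is therefore preserved.

## 6 Limits of robustness in volatile markets

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. There is $c>0$ such that, for all sufficiently large $r$, there are an admissible initial law and an adversary against which every market maker satisfies, in every round,*

$$E\big[\Pi_t/\eta+c\,q_t\big]\ \le\ \exp\Big(-\exp\Big((1-\varepsilon)\frac{r}{\sqrt{2\ell}}\Big)\Big).$$

*The adversary does not look at the curves. The market maker may know both the initial law and the adversary's strategy.*

**Corollary 4.** *For fixed $\alpha\in(0,1)$ and $X\in\{R,L\}$,*

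$$\frac1{\sqrt{2\ln(1/\alpha)}}\le\liminf_{r\to\infty}\frac{\ln\ln(1/X)}{r}\le\limsup_{r\to\infty}\frac{\ln\ln(1/X)}{r}\le\frac{w_\alpha}{\sqrt{2\ln(1/\alpha)}}.$$

The corollary follows from Theorem 2 and from averaging Theorem 3 over $t$. We have $w_\alpha<1.22$ for $\alpha\le1/2$, and $w_\alpha\to1$ as $\alpha\to0$.

**The attack:** The adversary usually acts as an arbitrageur and reports $V_t$. It lies just often enough to keep faint exponential tails, with many different rates, in the market maker's posterior. These lies cost almost nothing, yet the tails make every order unprofitable. An observed rally can wear down tails whose rate is close to its speed, but it replenishes the others. Wearing down all of them takes an exponentially long atypical history, which has doubly exponentially small probability.

## 7 Implications for AMMs with adaptive curves

**Profit without a price estimate:** If $\alpha\ge1/2$, the adversary can use a $1-\alpha$ fraction of all rounds to imitate honest traders around an independent walk $V'$ started at $V_0$, and pass otherwise. By symmetry, every estimate of $V_t$ has mean squared error at least $E(V_t-V_t')^2/4=\sigma^2t/2$. This standard argument shows that the pool cannot serve as an oracle. By Theorem 2, it can still be profitable.

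**Volatility alone does not cause the collapse:** Let $\alpha=0$, $\sigma=1$ and $v=1+2\eta^2$. Post a unit ask at $s_{t-1}+p$, where $p=2v/\eta$. The increment $s_t-s_{t-1}$ has the $N(0,v)$ density $h$, and

$$E(s_t-s_{t-1}-p)_+\le h(p)v^2/p^2.$$

By (2), the profit is at least $\frac34\eta^2h(p)$. Profit and volume are thus at least $e^{-O(r^2)}$ as $r\to\infty$.

**Better filters cannot prevent it:** Theorem 3 applies to the exact Bayesian filter for the attack, and to every robust filter, as long as order sizes are bounded. This is consistent with the simulations in [19], which test a specific attack.

**Who trades:** Our volume includes adversarial trades. Suppose, however, that the adversary does not lose money on average. Then a guaranteed profit $\pi>0$ must come from honest rounds, where $\Pi_t\le\eta|\xi_t|q_t$. By Cauchy–Schwarz, the long-run honest volume is at least $\pi^2$.

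## 8 Conclusion and Future Work

**The exact exponent:** We have not closed the factor $w_\alpha$ in Corollary 4. Theorem 3 also treats fixed $\alpha$ and uses an uncertain initial price. We have not proved it for an exactly known $V_0$.

**Practical guarantees:** Algorithm 1 needs only a few arithmetic operations per trade. Algorithm 2 is an existence result, and Theorem 3 shows that no substitute can have a practical guarantee at large $r$. Unknown parameters, cumulative inventory limits and adversaries who choose their rounds remain open.

## A Proof of Theorem 1

Notation introduced in an appendix is local to it.

**(a)** Let $S_t=a_t-b_t$. Then $(1+\rho)S_{t+1}=S_t+Jq_t$, so $0\le S_t\le J/\rho$. Let $\bar S,\bar q,\bar\Pi$ be the averages of $ES_t,Eq_t,E\Pi_t$ over $t\le T$. All error terms below are uniform over adversaries. Summing the recursion gives

$$\bar q=\frac{\rho}{J}\bar S+O(1/T)=\frac{\tau\bar S}{\eta z}+O(1/T). \tag{3}$$

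An interval of given length has the most Gaussian mass when it is centered. An honest trader therefore trades with conditional probability at least $2\bar\Phi(S_t/2\eta)$. Since $\bar\Phi$ is convex on $[0,\infty)$,

$$\bar q\ge2(1-\alpha)\bar\Phi(\bar S/2\eta).$$

Hence either $\bar S\ge2\eta z$ or $\bar q\ge2\tau$. By (3), both hold up to $O(1/T)$.

Consider the potential

$$\Psi=\frac{(a-V)^2+(V-b)^2}{2J}=\frac1J\Big(\frac{a+b}2-V\Big)^2+\frac{(a-b)^2}{4J}\ge0.$$

Step 3 of the algorithm raises $\Psi$ by $\Pi_t+Jq_t/2$. Step 4 lowers it by $((1+\rho)^2-1)S_{t+1}^2/(4J)\ge\rho S_{t+1}^2/(2J)$. The next price move raises its expectation by at most $\sigma^2/J$. Summing, and using Jensen's inequality and (3), we get

$$\bar\Pi\ge\frac{\rho\bar S^2}{2J}-\frac{J\bar q}2-\frac{\sigma^2}J-O(1/T)=\frac{\bar q(\bar S-J)}2-\frac{\sigma^2}J-O(1/T).$$

The hypothesis gives $J\le\eta z$. The right side is therefore at least $2\tau\eta z-2\sigma\sqrt\tau-O(1/T)$.

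**(b)** Let the adversary always pass. Volume is then at most $1-\alpha$. A unit ask at $V_t+\eta x$ earns $\eta x\bar\Phi(x)$ from an honest trader, and bids are symmetric.

**(c)** Let the adversary always pass. Let $t-k$ be the last honest round before $t$, or $0$ if there is none, and reveal $k$ and $V_{t-k}$ to the market maker. The conditional density of an honest report satisfies $h\le1/(\sigma\sqrt{2\pi k})$. By (2), the profit of a unit ask plus $\eta$ times its fill probability is

$$\eta^2h(p)+\int_0^\infty(\eta-x)h(p+x)\,dx\le\tfrac32\eta^2\sup h\le\frac{0.6\,\eta}{r\sqrt k}.$$

For $m<t$ we have $P(k\le m)\le(1-\alpha)m$. Thus

$$Ek^{-1/2}\le t^{-1/2}+\int_0^1\min\{1,(1-\alpha)x^{-2}\}\,dx\le t^{-1/2}+2\sqrt{1-\alpha}.$$

Counting both sides gives $E[\Pi_t/\eta+q_t]\le2.4(1-\alpha)/\kappa+o(1)$, which proves (c).

For the final limits, note that the condition in (a) reads $\kappa\le z\sqrt{\bar\Phi(z)}$. Take $z$ to maximize $z\bar\Phi(z)$ for $R$, and take $z$ arbitrarily small for $L$. ∎

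## B Proof of Theorem 2

### B.1 Parameters

Let $\sigma=1$ and fix $\varepsilon\in(0,1/10)$. Constants in $O(\cdot)$ depend only on $\alpha$ and $\varepsilon$ unless stated otherwise. Let $M=\max\{M_0,r,1/r\}$, with $M_0=M_0(\alpha,\varepsilon)$ sufficiently large. Set

$$\lambda=\frac{1-\alpha}8,\quad J=\frac1\lambda,\quad W=\lceil20J^2\rceil,\quad \ell'=(1-\varepsilon)\ell,\quad \gamma=\frac{\sqrt{2\ell'}}{1+2\varepsilon},$$

$$\theta=(1+\varepsilon)w_\alpha r,\quad \Theta=(1+2\varepsilon)w_\alpha M,\quad D=M^3,\quad H=M^4,\quad N=\lceil2M^8e^{\Theta/\gamma}\rceil.$$

Let $\chi(u)$ be $\gamma\ln(N/(2u))$ clipped to $[0,\Theta]$. The speeds are

$$c_i=\lambda+\varepsilon\gamma\Big\lfloor\frac{\chi(N-i+1)}{\varepsilon\gamma}\Big\rfloor,\qquad 1\le i\le N.$$

They are nondecreasing, with $c_1=\lambda$ and $c_N=\Theta+O(1)$. A *stage* is a maximal interval of constant speed. There are $n=O(M)$ stages, and the last has at least $\lfloor H^2\rfloor$ steps. Since $\ln N=O(M)$, we have $N^{O(n)}=e^{O(M^2)}$. Put $\mathcal E_i=\frac12\sum_{k\le i}c_k^2$.

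**Lemma 5.** *For every interval $I$ of steps, with mean speed $\bar c_I$,*

$$\tfrac12\sum_{i\in I}(c_i-\bar c_I)^2\le\ell'|I|.$$

*If $I$ starts at step 1, the same bound holds with $\lambda$ in place of $\bar c_I$. In particular, $\mathcal E_N=O(N)$.*

*Proof.* Identify step $i$ with the interval $(N-i,N-i+1]$. The function $\chi$ is nonincreasing and $\gamma/M^8$-Lipschitz. On this interval, therefore,

$$0\le c_i-\lambda\le\chi\le c_i-\lambda+2\varepsilon\gamma.$$

If $U$ is uniform on $(x,y]$ and $b=\ln(y/x)$, then $\operatorname{Var}(\ln U)=1-b^2e^b/(e^b-1)^2\le1$, with limit $1$ at $x=0$. Clipping does not increase variance. The speeds on $I$ thus have standard deviation at most $(1+2\varepsilon)\gamma=\sqrt{2\ell'}$.

For an initial interval, monotonicity bounds the mean of $(c_i-\lambda)^2$ by

$$\frac1N\int_0^N\chi^2\le\frac{\gamma^2}N\int_0^{N/2}\ln^2\frac N{2u}\,du=\gamma^2\le2\ell'.\qquad∎$$

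### B.2 The final orders

Against any adversary, a unit ask at distance $u$ above the current price earns in expectation at least

$$\pi(u)=(1-\alpha)u\bar\Phi(u/\eta)+\alpha\min\{u,0\}.$$

This function has the sign of $u$. Put $w=\theta\eta=(1+\varepsilon)w_\alpha$. By Fubini's theorem,

$$\int_{\mathbb R}\pi(u)\theta e^{\theta u}du=(1-\alpha)E\big[e^{w\xi}(\eta\xi-1/\theta)\big]-\frac\alpha\theta=\frac{g_0}\theta,$$

where $g_0=(1-\alpha)e^{w^2/2}(w^2-1)-\alpha>0$. Choose $h_0=z_0\eta$ so that

$$\int_{-\infty}^{h_0}\pi(u)\theta e^{\theta u}du\ge\frac{g_0}{2\theta},\qquad \alpha+\bar\Phi(z_0)\le e^{-\ell'}. \tag{4}$$

By scaling, $z_0>0$ can be taken to depend only on $\alpha$ and $\varepsilon$.

Suppose that the price at a probe's last step is $b_N+x$. The final orders have mass at most one and earn in expectation at least

$$e^{\theta(x-h_0)}\int_{-H-x}^{h_0-x}\pi(u)\theta e^{\theta u}du.$$

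Put $g=g_0e^{-\theta(H+h_0)}/(2\theta)$. By (4) and the sign of $\pi$, their expected profit is at least

$$0\ \text{ if }x<-H,\qquad g\ \text{ if }-H\le x\le0,\qquad -(x+H)\ \text{ if }x>0. \tag{5}$$

Since $1/M\le\theta=O(M)$, we have $e^{-\theta H}/O(M)\le g\le1$. Define the intermediate sizes by

$$P_i=\exp\big(\mathcal E_i-\mathcal E_N+c_N(H-D)\big),\qquad m_i=g\min\{1,P_i\}.$$

We have $c_N-\theta\ge\varepsilon M-O(1)$. Hence $(c_N-\theta)H$ is of order $M^5$, while $c_ND=O(M^4)$. It follows that

$$gP_0\ge e^{-\mathcal E_N}. \tag{6}$$

### B.3 One probe

Count time from the launch of a probe, and condition on everything up to the launch. Let $x_i=V_i-b_i$, so that $x_i-x_{i-1}=Z_i-c_i$. Let $\mathcal A_i$ be the event that the probe is unfilled before step $i$.

**Lemma 6.** *For $1\le i\le N$ and every adversary,*

$$E\big[e^{\lambda x_i};\ x_i>0,\ \mathcal A_i\big]\le\exp\big(\lambda x_0-\mathcal E_i+O(M^2)\big).$$

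*Proof.* Call $k\in\{1,\dots,i-1\}$ *low* if $x_k\le h_0$, and *high* otherwise. The probe survives a high step only if that round is adversarial or $\xi_k<-z_0$. By independence and (4), the probability of $\mathcal A_i$ given the price path is at most $e^{-\ell'\#\{\text{high steps}\}}$.

Call $k<i$ a *kink* if $c_{k+1}>c_k$. Mark the following times as *anchors*, whenever they exist:

- the first low time;
- for each kink, the last low time at or before it;
- for each kink, the first low time at or after it.

There are at most $2n+1$ anchors, and so at most $N^{2n+1}$ possible anchor sets.

Fix an anchor set. It divides $(0,i]$ into segments. Call a segment *hidden* if it is the first one or has a kink in its interior. By the choice of anchors, all interior times of a hidden segment are high. On every other segment, the speed is constant.

Let $\beta_k=\lambda$ on the first segment. On each later segment, let $\beta_k$ be the mean speed of that segment. Then $\beta$ is nondecreasing, lies in $[\lambda,c_N]$ and changes only at anchors. On paths with this anchor set and with $x_i>0$, summation by parts gives

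$$\sum_{k\le i}\beta_k(x_k-x_{k-1})=\beta_ix_i-\lambda x_0-\sum_{k<i}(\beta_{k+1}-\beta_k)x_k\ge\lambda x_i-\lambda x_0-c_Nh_0.$$

These paths therefore contribute at most

$$e^{\lambda x_0+c_Nh_0}\exp\Big(-\ell'\sum_{I\text{ hidden}}(|I|-1)\Big)\,E\exp\Big(\sum_{k\le i}\beta_k(Z_k-c_k)\Big).$$

The last expectation equals $\exp(-\mathcal E_i+\frac12\sum_{k\le i}(\beta_k-c_k)^2)$. By Lemma 5,

$$\tfrac12\sum_{k\le i}(\beta_k-c_k)^2\le\ell'\sum_{I\text{ hidden}}|I|.$$

The contribution is thus at most $\exp(\lambda x_0-\mathcal E_i+c_Nh_0+\ell'(2n+2))$. Since $c_Nh_0=O(M^2)$, summing over anchor sets proves the lemma. ∎

**Lemma 7.** *There is $\delta\in(0,1]$ with $\delta\ge e^{-O(N)}$ such that, against every adversary, the expected profit of a probe is at least*

$$\delta\Big(1\{-D-1\le x_0\le-D\}-e^{\lambda(x_0+D/2)}\Big).$$

*If the probe is cut off at a fixed earlier step, the bound holds without the indicator.*

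*Proof.* Put $\tilde x_k=x_k+D$. Define an event of the price path alone:

$$\mathcal G=\{\tilde x_k\le0\text{ for }0\le k<N,\ \ x_N\in[-H,-H+1]\}.$$

Given $x_i$, the density of the remaining path with respect to a driftless Gaussian walk is, by summation by parts,

$$\exp\Big(\mathcal E_i-\mathcal E_N+c_{i+1}\tilde x_i+\sum_{i<k<N}(c_{k+1}-c_k)\tilde x_k-c_N\tilde x_N\Big). \tag{7}$$

On $\mathcal G$ this is at most $P_i$. Hence $P(\mathcal G\mid\mathcal F_i)\le\min\{1,P_i\}$, where $\mathcal F_i$ is the full history through step $i$.

Suppose that $\tilde x_0\in[-1,0]$. Consider the paths in $\mathcal G$ with $\tilde x_k\in[-1,0]$ at the end of every stage but the last. On these paths, (7) with $i=0$ is at least $P_0e^{-2c_N}$.

In a stage of length $m$, the driftless walk ends in the required unit interval with probability $\Omega(m^{-1/2})$. For the last stage, this uses $m\ge\lfloor H^2\rfloor$. Given its endpoints, the walk stays weakly below its chord with probability at least $1/m$, because some cyclic shift of its increments does so [22]. Multiplying over stages gives

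$$P(\mathcal G)\ge P_0e^{-CM^2}$$

for a constant $C$. Set $\delta=gP_0e^{-CM^2}$. Then $\delta\le1$, and (6) gives $\delta\ge e^{-O(N)}$.

*Gains.* Let $\zeta\le N$ be the step at which the probe ends. If $\zeta<N$, its profit is $m_\zeta(-x_\zeta)_+-m_\zeta(x_\zeta)_+$. The first term is at least $gP(\mathcal G\mid\mathcal F_\zeta)$, since that probability vanishes unless $x_\zeta\le-D$. If $\zeta=N$, the positive part of the bound (5) is at least $g1_{\mathcal G}$. By optional stopping, the expected gain is at least $gP(\mathcal G)$. This is at least $\delta$ when $\tilde x_0\in[-1,0]$.

*Losses.* For $x>0$ we have $x+H\le(J+H)e^{\lambda x}$. By Lemma 6 and (5), the expected loss is at most

$$e^{\lambda x_0+O(M^2)}\Big(\sum_{i<N}m_ie^{-\mathcal E_i}+e^{-\mathcal E_N}\Big)\le e^{\lambda x_0+O(M^2)}\,NgP_0=\delta\,e^{\lambda x_0+O(M^2)}.$$

Here we used $P_ie^{-\mathcal E_i}=P_0$ and (6). For large $M_0$, the $O(M^2)$ term is at most $\lambda D/2$. The loss bound also applies to a probe that is cut off early. ∎

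### B.4 The scout

Let $Y_t=a_t-V_t$, and let $F_t$ indicate that the scout is filled. Then

$$Y_{t+1}=Y_t+JF_t-1-Z_{t+1}.$$

Below, $C_0$ denotes quantities that may depend on all parameters and the initial law, but not on $T$ or the adversary.

If $Y_t\le0$, the fill probability is at least $(1-\alpha)/2=4\lambda$. In that case, $e^{-\lambda Y}$ is multiplied in expectation by at most

$$e^{\lambda+\lambda^2/2}\big(1-4\lambda(1-e^{-1})\big)\le e^{-\lambda}.$$

If $Y_t>0$, the conditional expectation of $e^{-\lambda Y_{t+1}}$ is at most $2$. Hence $Ee^{-\lambda Y_{t+1}}\le e^{-\lambda}Ee^{-\lambda Y_t}+2$, and so

$$Ee^{-\lambda Y_t}\le3J+C_0e^{-\lambda t}. \tag{8}$$

In particular, $EY_t\ge-C_0$. Summing the recursion for $Y$ gives

$$\sum_{t\le T}EF_t\ge T/J-C_0. \tag{9}$$

Squaring the recursion gives $E[Y_{t+1}^2-Y_t^2]\le2JE[Y_tF_t]-2EY_t+J^2$. The scout's profit per unit size therefore satisfies

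$$\sum_{t\le T}E[Y_tF_t]\ge\sum_{t\le T}\big(EY_t/J-J/2\big)-C_0. \tag{10}$$

The probes launched after round $t$ have $x_0=-Y_t-D-j$, for $|j|\le W$. If $|Y_t|\le W$, one of them has $x_0\in[-D-1,-D]$. Moreover,

$$1\{|Y|\le W\}\ge1-\frac{|Y|}W\ge1-\frac YW-\frac{2J}We^{-\lambda Y}.$$

Add the bounds of Lemma 7 over all probes, and add (10) multiplied by the scout's size $J\delta/W$. The terms in $EY_t$ cancel. Probes that are unfinished at time $T$ cost a further $C_0$. By (8), the long-run profit per round, before sizes are rescaled, is at least

$$\delta\Big(1-\frac{J^2}{2W}-\frac{6J^2}W-3J(2W+1)e^{\lambda W-\lambda D/2}\Big)\ge\frac\delta2.$$

By (9), the long-run volume is at least $\delta/W$.

At most $(2W+1)N$ probes are live at once, and each posts mass at most one, as does the scout. The rescaling in Algorithm 2 therefore makes the curve feasible. The resulting profit, in units of $\eta$, and volume are both at least $e^{-O(N)}>0$.

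For large $r$ we have $M=r$, and

$$\ln N=\frac{(1+2\varepsilon)^2}{\sqrt{1-\varepsilon}}\cdot\frac{w_\alpha r}{\sqrt{2\ell}}+O(\ln r).$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## C Proof of Theorem 3

Let $\sigma=1$, so that $\eta=1/r$. Fix $\varepsilon\in(0,1/10)$ and take $r$ large in terms of $\alpha$ and $\varepsilon$. Constants $C$ depend only on $\alpha$ and $\varepsilon$. Let $\lambda_1<\dots<\lambda_n$ be the multiples of $\varepsilon$ in $[\varepsilon r,(1-2\varepsilon)r]$. Put

$$D=e^{r^{3/2}},\qquad \bar A=\frac{D^{-2}}{1-\alpha},\qquad G=\varepsilon\mathbb Z\cap[-\lambda_n,\lambda_n].$$

### C.1 The attack

Each round has a *claimed price* $y_t$, which equals $V_t$ unless the adversary lies. We reveal $y_t$ to the market maker after the round, which can only help it. Write $d_t=y_t-y_{t-1}$.

We maintain the following invariant. Given the claims so far, the law of $V_t-y_t$ is proportional to a unit atom at $0$ plus the density

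$$\psi(x)=\max_jA_j^\pm e^{-\lambda_j|x|}\quad(\pm x>0),\qquad 0<A_1^\pm\le\dots\le A_n^\pm\le\bar A. \tag{11}$$

The weights $A_j^\pm$ are functions of the claims. Initially $y_0=d_0=0$ and all weights equal $D^{-2}$. This defines an admissible law for $V_0$.

Given the claims before round $t$, the variable $X=V_t-y_{t-1}$ has density $\bar f$ proportional to

$$f=\phi+\psi*\phi.$$

Call an increment $d$ *regular* if $f(d)\le(1+\varepsilon)\phi(d)$.

**The predictor.** The adversary keeps probability weights $\nu$ on $G$, initially uniform, and sets

$$Q(d)=(1-\varepsilon)\sum_{c\in G}\nu(c)\phi(d-c)+\frac\varepsilon{2D}e^{-|d|/D}.$$

After a regular increment $d$, it updates $\nu$ by Bayes' rule with likelihoods $\phi(d-c)$. It then mixes in the uniform distribution with weight $\varepsilon$. After any other increment, it leaves $\nu$ unchanged.

Thus $\varepsilon/|G|\le\nu(c)\le1$ always, and an update multiplies $\nu(c)$ by at least $(1-\varepsilon)^2\phi(d-c)/Q(d)$. For any $m$ successive regular increments and any $c\in G$, it follows that

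$$\sum_i\ln\frac{\phi(d_i-c)}{Q_i(d_i)}\le\ln\frac{|G|}\varepsilon+3\varepsilon m. \tag{12}$$

**The lies.** Define

$$\tilde A_j^\pm(d)=\min\Big\{D^{-2},\ \alpha Q(d)\inf_{x>0}\frac{e^{\lambda_jx}f(d\pm x)}{f(d)}\Big\}.$$

These weights are nondecreasing in $j$, and the proof of Lemma 10 shows that they are positive. Let $\tilde\psi_d$ be the function (11) with these weights.

In an adversarial round, the adversary draws $d$ from $Q$ and accepts it with probability

$$\frac{f(d)\,\tilde\psi_d(X-d)}{\alpha Q(d)f(X)}.$$

This is at most one by the definition of $\tilde A$. If it accepts, it lies by claiming $y_t=y_{t-1}+d$. Otherwise it claims $y_t=V_t$ and reports $s_t=V_t$.

Let $\omega(x)\in[1-\alpha,1]$ be the probability of no lie given $X=x$. Truthful increments have density $\bar f(d)\omega(d)$. Lies have joint density $\bar f(d)\tilde\psi_d(x-d)$ in $(d,X)$. So (11) is preserved, with new weights $\tilde A_j^\pm(d_t)/\omega(d_t)$.

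Given a truthful increment $d$, the round is honest with probability $(1-\alpha)/\omega(d)$. When lying, the adversary reports $y_t$ plus fresh $N(0,\eta^2)$ noise with this same probability, and reports $y_t$ otherwise. The law of $s_t-y_t$, given the past, $V_t$ and $y_t$, then depends only on the claims. Reports thus add no information about prices beyond the claims, and $\bar f$ is the market maker's conditional density for $X$.

We also record that

$$\int(1+|x|)\tilde\psi_d(x)\,dx\le\bar A. \tag{13}$$

Hence the conditional density of $d_t$ is at most $2f$, and $E[e^{|d_t|}\mid\text{earlier claims}]\le C$.

### C.2 Good states admit no profitable order

Call a state *good* if both $A_n^+$ and $A_n^-$ are at least $e^{-\varepsilon^2r^2/4}$. Put $\lambda_*=(1-\varepsilon/2)r$.

**Lemma 8.** *In a good state, $|f'|\le\lambda_*f$.*

*Proof.* By symmetry, it suffices to show that $f'+\lambda_*f\ge0$. The function $\psi$ increases on $x<0$ and drops by at most $\bar A\le1$ at zero. For almost every $x>0$,

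$$\psi'+\lambda_*\psi\ge(\lambda_*-\lambda_n)\psi\ge A_n^+e^{-\lambda_nx}.$$

Convolving with $\phi$ gives

$$f'(y)+\lambda_*f(y)\ge\phi(y)\Big(\lambda_*-1-y+A_n^+\frac{\Phi(y-\lambda_n)}{\phi(y-\lambda_n)}\Big).$$

This is nonnegative for $y\le\lambda_*-1$. For larger $y$, we have $z=y-\lambda_n\ge\varepsilon r$. The last term in the bracket is then at least $A_n^+e^{z^2/2}\ge e^{z^2/4}\ge y$. ∎

**Lemma 9.** *Let $c=(1-\alpha)\varepsilon/6$. For any curve, the conditional expectation of $\Pi_t/\eta+cq_t$ is at most $0$ in a good state, and at most $3$ in any state.*

*Proof.* We have $\Pi_t\le|s_t-V_t|$. By (13), the conditional mean of $|s_t-V_t|$ is at most $\eta+\bar A$. This gives the second claim.

In a good state, linearity and symmetry reduce the first claim to a unit ask at $y_{t-1}+p$. Let $h$ be the density of $X+\eta\xi$, and let $\bar H(p)=\int_p^\infty h$. Lemma 8 gives $h'\ge-\lambda_*h$. Hence

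$$h(p)\le\lambda_*\bar H(p),\qquad \int_p^\infty\bar H\ge\bar H(p)/\lambda_*.$$

Also $P(X>p)\le2\bar H(p)$. There are three kinds of rounds.

*Honest rounds.* By (2), these contribute at most

$$(1-\alpha)(\eta^2\lambda_*-1/\lambda_*)\bar H(p)\le-(1-\alpha)\varepsilon\eta\bar H(p).$$

*Truthful adversarial rounds.* These fill the ask only when $X>p$, so they contribute at most zero.

*Lies.* Use $p-X\le(p-d)_++|X-d|$. When the ask is filled, $(p-d)_+$ is at most the positive part of the added noise. By (13), lies contribute at most

$$\bar A\Big(P(X>p)+\bar H(p)+E[\eta\xi_+;\,X+\eta\xi>p]\Big).$$

The last expectation is at most $\eta^2h(p)+\eta\,E\xi_-\,P(X>p)\le2\bar H(p)$. So lies contribute at most $5\bar A\bar H(p)$.

The total fill probability is at most $(1-\alpha+2\alpha+3\bar A)\bar H(p)\le3\bar H(p)$. The quantity in the lemma is therefore at most

$$\big(-(1-\alpha)\varepsilon+5r\bar A+3c\big)\bar H(p)\le0.\qquad∎$$

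### C.3 How the weights change

We treat the upper weights; the lower weights are symmetric. Write $A_j=A_j^+$, and let $B_j(t)=-\ln A_j$ after round $t$. Define

$$b(d)=2\ln D+\frac{|d|}D,\qquad
\Delta_j(d)=\begin{cases}\ell+\varepsilon+\ln\dfrac{\phi(d-\lambda_j)}{Q(d)}&\text{if $d$ is regular},\\[2mm] |d|/D-r&\text{otherwise}.\end{cases}$$

Here $Q$ and regularity refer to the state before the increment.

**Lemma 10.** *For every $j$ and $t\ge1$,*

$$B_j(t)\le\max\{b(d_t),\ B_j(t-1)+\Delta_j(d_t)\}.$$

*Proof.* Write $\lambda=\lambda_j$, $d=d_t$ and $g(x)=e^{\lambda x}\psi(x)$. Set

$$F(y)=e^{\lambda y-\lambda^2/2}f(y)=\phi(y-\lambda)+(g*\phi)(y-\lambda).$$

The infimum in the definition of $\tilde A_j^+(d)$ equals $I=\inf_{y>d}F(y)/F(d)$.

The function $g$ increases on $x<0$ and drops by at most $\bar A$ at zero. On $x>0$ it is positive and convex, with $g(0+)\le\bar A$. Its total decrease is therefore at most $2\bar A$, and all of it occurs on $[0,\infty)$. For $z=y-\lambda\le-1$, this gives

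$$F'(y)\ge(|z|-2\bar A)\phi(z)\ge0.$$

For $-1\le z\le0$, we have $F(y)\ge\phi(1)\ge A_j$. For $z\ge0$, we have $F(y)\ge\phi(z)+A_j\Phi(z)\ge A_j$, because $\phi(z)\ge\sqrt{2/\pi}\,\bar\Phi(z)$. Consequently,

$$I\ge\min\{1,\ A_j/F(d)\}. \tag{14}$$

If $d$ is regular, then $F(d)\le(1+\varepsilon)\phi(d-\lambda)$.

Suppose that $d$ is not regular. The function $g_1(x)=1\{x>0\}\max_{i\le j}A_ie^{(\lambda-\lambda_i)x}$ is nondecreasing, and $0\le g-g_1\le\bar A$. So $F_1(y)=(g_1*\phi)(y-\lambda)$ is nondecreasing, and

$$F_1(y)\le F(y)\le\phi(y-\lambda)+F_1(y)+\bar A.$$

Irregularity now gives $\varepsilon F(d)/2\le F_1(d)+\bar A$. Either $F_1(d)\ge\varepsilon F(d)/4$, in which case $I\ge\varepsilon/4$, or $F(d)\le4\bar A/\varepsilon$.

In all cases, (14) yields $I\ge\min\{\varepsilon/4,A_j/U\}$. Here $U=(1+\varepsilon)\phi(d-\lambda)$ for regular $d$, and $U=4\bar A/\varepsilon$ otherwise. Since $\omega\le1$,

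$$B_j(t)\le\max\Big\{2\ln D,\ \ln\frac4{\varepsilon\alpha Q(d)},\ B_j(t-1)+\ln\frac U{\alpha Q(d)}\Big\}.$$

The bound $Q(d)\ge\frac\varepsilon{2D}e^{-|d|/D}$ shows that the second term is at most $b(d)$. It also gives $\ln(U/(\alpha Q(d)))\le\Delta_j(d)$ for irregular $d$. For regular $d$, this last inequality is immediate. ∎

The next lemma shows that wearing down all the weights takes exponentially many rounds.

**Lemma 11.** *Let $k_1\ge\dots\ge k_n>k_{n+1}=0$, and let $c(u)$ be constant on each $(k_{j+1},k_j]$. Suppose that*

$$\int_0^{k_j}(c-\lambda_j)^2\le\Gamma_0^2\,k_j\qquad(1\le j\le n).$$

*Then $\lambda_n-\lambda_1\le\Gamma\,(3+\ln(k_1/k_n))$, where $\Gamma=\Gamma_0+\varepsilon$.*

*Proof.* Let $m(u)$ and $v(u)$ be the mean and variance of $c$ on $(0,u]$. The inequality $\int_0^u(c-\lambda_j)^2\le\Gamma^2u$ holds at $u=k_j$. By Minkowski's inequality, it also holds at $u=k_{j+1}$. Both sides are affine in between, so $v\le\Gamma^2$ on $[k_n,k_1]$.

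Almost everywhere, $um'=c-m$ and $(uv)'=(c-m)^2$. With $\Lambda=\ln(k_1/k_n)$, integration by parts gives

$$\int_{k_n}^{k_1}(c-m)^2\frac{du}u=v(k_1)-v(k_n)+\int_{k_n}^{k_1}v\,\frac{du}u\le\Gamma^2(1+\Lambda).$$

By Cauchy–Schwarz, $|m(k_1)-m(k_n)|\le\Gamma(1+\Lambda)$. Finally, $|m(k_j)-\lambda_j|\le\Gamma$ for $j=1$ and $j=n$. ∎

### C.4 Bad states are doubly exponentially rare

Set

$$\Gamma_0=\sqrt{2\ell+10\varepsilon},\qquad\Gamma=\Gamma_0+\varepsilon,\qquad K=\big\lceil e^{(1-4\varepsilon)r/\Gamma}\big\rceil.$$

Fix $t$ and consider two events:

- $\mathcal E_1$: for some $k$ with $K\le k\le t$, we have $|d_{t-k}|/D+\sum_{t-k<u\le t}\Delta_1(d_u)\ge0$.
- $\mathcal E_2$: we have $|d_u|>D$ for some $u\ge0$ with $t-K\le u\le t$.

**Both events are rare.** At regular $d$, the conditional density of the increment is at most $3\phi(d)$. Also $Q(d)\ge(1-\varepsilon)\varepsilon\phi(d)/|G|$, because $0\in G$. Therefore

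$$E\big[e^{\Delta_1(d_u)/2}\mid\text{earlier claims}\big]\le C\sqrt r\int\sqrt{\phi(x)\phi(x-\lambda_1)}\,dx+Ce^{-r/2}.$$

The integral equals $e^{-\lambda_1^2/8}$, so the right side is at most $e^{-1}$. Markov's inequality and a sum over $k$ give $P(\mathcal E_1)\le Ce^{-K}$. Since $K=e^{O(r)}$, we also have $P(\mathcal E_2)\le C(K+1)e^{-D}\le Ce^{-K}$.

**A small upper weight forces one of them.** Suppose that $B_n(t)>\varepsilon^2r^2/4$ and that neither event occurs. Let $u_j$ be the last time $u\le t$ with $B_j(u)\le b(d_u)$; time $0$ qualifies. Since $B_j$ is nonincreasing in $j$, we have $u_1\le\dots\le u_n$. By Lemma 10, for every $j$,

$$\frac{|d_{u_j}|}D+\sum_{u_j<u\le t}\Delta_j(d_u)\ge B_j(t)-2\ln D\ge\frac{\varepsilon^2r^2}5. \tag{15}$$

As $\mathcal E_1$ fails, $t-u_1<K$. As $\mathcal E_2$ fails, the first term in (15) is at most one, and every irregular term is negative.

Number the regular increments backwards from time $t$. Let $k_j$ be the number of them in $(u_j,t]$. Then

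$$\sum_{i\le k_j}\Big(\ell+\varepsilon+\ln\frac{\phi(d_i-\lambda_j)}{Q_i(d_i)}\Big)\ge\frac{\varepsilon^2r^2}6. \tag{16}$$

In particular, $K>k_1\ge\dots\ge k_n\ge1$. Put $k_{n+1}=0$.

Consider a nonempty block $(k_{l+1},k_l]$, of length $m$ and with mean increment $\bar d$. Let $c$ be the projection of $\bar d$ onto $[-\lambda_n,\lambda_n]$, and let $\hat c\in G$ be nearest to $c$. For every $j$,

$$(\bar d-\hat c)^2\le(\bar d-c)^2+\varepsilon^2,\qquad(\bar d-\lambda_j)^2\ge(\bar d-c)^2+(c-\lambda_j)^2.$$

Applying (12) with $\hat c$, we obtain

$$\sum_{i\in\text{block}}\ln\frac{\phi(d_i-\lambda_j)}{Q_i(d_i)}\le\ln\frac{|G|}\varepsilon+m\Big(3\varepsilon+\frac{\varepsilon^2}2-\frac{(c-\lambda_j)^2}2\Big).$$

Let $c(u)$ be the step function equal to this projection on each block. We have $n\ln(|G|/\varepsilon)\le Cr\ln r\le\varepsilon^2r^2/6$. Summing over blocks and using (16) gives

$$\int_0^{k_j}(c-\lambda_j)^2\le(2\ell+10\varepsilon)k_j\qquad\text{for every }j.$$

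Lemma 11 now yields

$$(1-3\varepsilon)r-2\varepsilon\le\lambda_n-\lambda_1\le\Gamma(3+\ln K)\le(1-4\varepsilon)r+C.$$

This is false for large $r$, so one of the two events must occur.

**Conclusion.** The same argument applies to the lower weights. At every time, the state is therefore bad with probability at most $Ce^{-K}$. By Lemma 9, every market maker satisfies

$$E\Big[\frac{\Pi_t}\eta+\frac{(1-\alpha)\varepsilon}6\,q_t\Big]\le C\exp\big(-e^{(1-4\varepsilon)r/\Gamma}\big)$$

in every round. Since $\Gamma\to\sqrt{2\ell}$ as $\varepsilon\to0$, starting from a sufficiently small $\varepsilon$ proves the theorem. ∎
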